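# The Search Cost of Proper Agnostic Learning of Intersections of Halfspaces under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to fit a near-optimal intersection of $K$ halfspaces to arbitrarily labeled Gaussian data in $\mathbb R^d$. The learner of Tikhonov and Vasilyan reaches excess error $\varepsilon$ in time $d^{O(\log K\log(1/\varepsilon)/\varepsilon^2)}+2^{\widetilde O(K^2/\varepsilon^{2.5})}$. The second term comes from an exhaustive search, and improper learners do not pay it. Assuming the randomized Exponential Time Hypothesis (ETH), we show that the optimal power of $K$ in its exponent is exactly one.

Our main result is a lower bound. For an absolute constant $C$, let $C\log K\le d\le K$ and $\varepsilon=d^{-2}\log^{-C}K$. Under randomized ETH, learning takes time $2^{Kd/\mathrm{polylog}\,K}$, so exhaustive search is nearly optimal at this accuracy. The bound holds even if the learner may output *any convex set*. It rules out a search term $2^{\widetilde O(K^a/\varepsilon^b)}$ with $a<1$, or with $a=1$ and $b<1/2$. It also shows that proper agnostic learning of convex sets to accuracy $1/\mathrm{poly}(d)$ takes time doubly exponential in $d$.

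We match the power of $K$ with a proper learner whose search term is $2^{\widetilde O(K/\varepsilon^4)}$.

## 1 Introduction

This work concerns the extra cost of requiring an agnostic learner to return a polytope. Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with marginal $\mathcal N(0,I_d)$. Let $\mathrm{OPT}_K^\cap$ be the infimum of the error over intersections of $K$ halfspaces.

**Definition 1.1 (Convex and proper learners).** A *convex learner* receives $K$, $\varepsilon$ and i.i.d. examples from $D$. With probability at least $2/3$, it outputs a convex set $A$ with
$$\mathrm{err}_D(A)\le \mathrm{OPT}_K^\cap+\varepsilon .$$
The set may be given by any membership program, whose evaluation time counts toward the run-time. The learner is *proper* if it outputs $A$ as a list of $K$ halfspaces.

Tikhonov and Vasilyan [TV26, Theorem 5.4] gave a proper learner with two stages. A regularized polynomial regression finds a subspace of dimension $\widetilde O(K/\varepsilon^{2.5})$. The learner then tries all $K$-tuples of halfspaces from a net in that subspace, in time $2^{\widetilde O(K^2/\varepsilon^{2.5})}$. We call this second cost the *search term*, and ask how far it can be reduced. Table 1 summarizes the answer.

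| Question | This work | Prior work |
|---|---|---|
| Search term, lower bound | $2^{\widetilde\Omega(K/\sqrt\varepsilon)}$, for all convex learners | Bounds that also hold for improper learners |
| Search term, upper bound | $2^{\widetilde O(K/\varepsilon^4)}$ | $2^{\widetilde O(K^2/\varepsilon^{2.5})}$ [TV26] |
| Proper learning of convex sets, $\varepsilon=1/\mathrm{poly}(d)$, lower bound | $2^{2^{\Omega(d)}}$ | Singly exponential [KOS08] |

*Table 1. Our lower bounds assume randomized ETH. The first holds in the parameter range of Theorem 1.2.*

**Comparison with improper learning.** Polynomial regression learns intersections of $K$ halfspaces in time $d^{\widetilde O(\log K/\varepsilon^2)}$, and convex sets in time $d^{\widetilde O(\sqrt d/\varepsilon^2)}$ [KOS08, PSW26]. When $d$ and $1/\varepsilon$ are polylogarithmic in $K$, these times are quasi-polynomial in $K$. In that regime our lower bound is already $2^{K/\mathrm{polylog}\,K}$.

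**Comparison with known lower bounds.** The known statistical query and cryptographic bounds for Gaussian marginals [DKPZ21, HSSV22, DKR23] apply to improper learners, so they cannot exceed the cost of regression. The classical reductions for proper learning, such as [BR92], choose the locations of the examples. Our reduction controls only the labels.

### 1.1 Our Contributions

**Theorem 1.2 (Exhaustive search is nearly optimal at high accuracy).** *Assume randomized ETH. There is an absolute constant $C$ with the following property. Let $d=d(K)$ be computable in time $\mathrm{poly}(K)$, with $C\log K\le d(K)\le K$ and $d(K+1)\le 2d(K)$ for large $K$. Put $\varepsilon=d^{-2}\log^{-C}K$. Then no convex learner runs in time $2^{o(Kd/\log^CK)}$ on these parameters.*

Searching a net of all intersections takes time $(K/\varepsilon)^{O(Kd)}$. The theorem is therefore tight up to a polylogarithmic factor in the exponent.

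**Corollary 1.3.** *Assume randomized ETH.*

1. *Let $a,b\ge0$ be constants with $a<1$, or with $a=1$ and $b<1/2$. No convex learner runs in time $d^{\mathrm{poly}(\log K,\,1/\varepsilon)}\cdot 2^{\widetilde O(K^a/\varepsilon^b)}$ for all $K,d,\varepsilon$.*
2. *There are constants $c,C'>0$ such that proper agnostic learning of convex sets under $\mathcal N(0,I_d)$, to accuracy $d^{-C'}$, is impossible in time $2^{2^{cd}}$.*

The value $a=1$ is attained.

**Theorem 1.4 (A search term with exponent nearly linear in $K$).** *For $K\ge2$ and $\varepsilon\in(0,1/10)$, there is a proper learner running in time*
$$d^{O(\log K\log(1/\varepsilon)/\varepsilon^2)}+2^{O(K\log^8(K/\varepsilon)/\varepsilon^4)} .$$

This improves on [TV26] once $K$ exceeds $\varepsilon^{-3/2}$ by a polylogarithmic factor. We do not determine the power of $1/\varepsilon$ that accompanies $K$: our results place it between $1/2$ and $4$. Our lower bound needs $\varepsilon\le1/\mathrm{polylog}\,K$ and makes no claim for constant $\varepsilon$.

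### 1.2 Reduction overview

An intersection of $K$ halfspaces has about $Kd$ coefficients, and we must encode nearly that many bits of a satisfying assignment. Write a point as $(x,z)\in\mathbb R^m\times\mathbb R^n$ with $m=O(\log K)$.

1. We cut the assignment into blocks $\alpha_i$ of $n$ bits, placed on a graph of bounded degree. Every constraint either lies within a block or equates a coordinate of two adjacent blocks.
2. We build a polytope in $\mathbb R^m$ with a facet for almost every block, in which adjacent blocks usually share a large ridge. Facet $i$ stores $\alpha_i$ as a small tilt in the $z$-directions.
3. Near facet $i$, the labels evaluate a quartic polynomial of the tilt that vanishes exactly on legal blocks. Near a ridge, they evaluate $\langle\alpha_i,\alpha_j\rangle$.

The main difficulty is that an arbitrary convex set need not have facets. We handle this with a flatness test, which compares the height of the set over a random point with its height over a slightly contracted point. Halfspaces pass at negligible cost, whichever block they store. A convex set that nearly passes lies in a single halfspace, and nearly fills it around the facet (Lemma 3.6). This assigns a block to each facet, consistently across all of its ridges.

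### 1.3 A matching algorithm

After smoothing, the error of a polytope is nearly determined by its thresholds and by two families of inner products. These are the inner products among its normals, and those between its normals and sampled gradients of the smoothed label function. Both families are needed only entrywise, so a random projection records them with $\mathrm{poly}(\log K,1/\varepsilon)$ bits per halfspace. We enumerate these records, solve a semidefinite program for each, and round the solution to $K$ halfspaces.

### 1.4 Related Work

**Proper learning.** The approach of regression followed by search goes back to [DKKTZ21] for one halfspace. For monotone Boolean functions and for Lipschitz convex functions, proper agnostic learners come close to the improper run-times [LV25, PMMN25]. Corollary 1.3 rules this out for convex *sets*, under randomized ETH.

**Hardness with adversarial marginals.** Exponential lower bounds are known for properly learning margin halfspaces [DKM19], depth-two networks [GKMR21] and polytopes with a margin [GKKN22]; see also [PV26]. The last of these is closest in form to ours. All three reductions choose the marginal.

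**Techniques.** Our polytope is a structured version of Nazarov's random polytope [Naz03], which was used for sample lower bounds in [KOS08]. The flatness test is related to the dilation formula for convex influence [DNS22]. Routing constraints through a fixed network is standard in PCP constructions [PS94]. The algorithm uses Gaussian interpolation with a smooth maximum, as in [CCK15], and learning after random projection, as in [AV06, GKKN22].

## 2 Notation

A set $A$ classifies its points as $+1$. With $\mathrm{corr}(A):=\mathbb E[y\,\mathbb 1_A]$, we have $\mathrm{err}_D(A)=\Pr[y=1]-\mathrm{corr}(A)$. We take convex sets to be closed, since their boundaries are null. As in [TV26], the constant classifiers count as halfspaces.

We write $x_U$ for the projection of $x$ onto a subspace $U$, and $|J|$ for the length of $J\subseteq\mathbb R$. Tildes hide polylogarithmic factors.

Randomized ETH states that no bounded-error algorithm decides 3SAT with $M$ clauses in time $2^{o(M)}$; see [IPZ01] for the passage from variables to clauses. Learners read finitely many bits of each example. Our distributions have explicit piecewise smooth densities and can be simulated to any precision with polynomial overhead, so we describe them using real numbers.

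## 3 Hardness of Learning with Convex Hypotheses

We use the following known results.

**Fact 3.1 (Short PCPs [BS08, Din07, PY91]).** *There is a polynomial-time reduction from 3CNF formulas with $M$ clauses to 3CNF formulas with $M\log^{O(1)}M$ clauses, in which each variable occurs $O(1)$ times. It preserves satisfiability. If the input is unsatisfiable, every assignment falsifies an $\Omega(1)$ fraction of the output clauses.*

**Fact 3.2 (Tail bounds).**

1. *If $u$ is uniform on the unit sphere or unit ball of $\mathbb R^k$, then $\Pr[u_1\ge a]\le(1-a^2)^{k/2}$ for $0\le a\le1/2$ [Bal97, Lecture 2].*
2. *If $z\sim\mathcal N(0,I_n)$, then $\Pr[\|z\|^2<n-a\sqrt n]\le e^{-a^2/4}$ [LM00]. For a polynomial $\psi$ of degree at most $4$ and large $a$, $\Pr[|\psi(z)|>a\|\psi\|_2]\le e^{-\Omega(\sqrt a)}$ [OD14].*
3. *If a real random variable $X$ is log-concave and $\Pr[|X|\le b]\ge2/3$, then $\Pr[|X|>ab]\le2^{-a/2}$ for $a\ge1$ [Bor74].*

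Throughout this section $K$ is large and $C\log K\le d\le K$. Set
$$\lambda=\ln K,\qquad t=1/200,\qquad \sigma=\lambda^{-3}.$$
Let $m$ be the least integer with $q:=(1-t^2)^{m/2}\le 1/(K\lambda^7)$. Then $70000\lambda\le m=O(\lambda)$ and $q=\Theta(1/(K\lambda^7))$. Also set
$$n=d-m\ge d/2,\qquad \tau=\frac1{\lambda\sqrt n},\qquad \ell=\lceil c_0\sqrt m\rceil,$$
where $c_0>0$ is a small absolute constant. We write $\mathrm{negl}$ for a quantity of size $K^{-\omega(1)}$, uniformly over formulas and convex sets.

Fix a 3CNF formula $\varphi$ with at most $Kd/\log^CK$ clauses.

### 3.1 Reducing to a System of Blocks

A *block system* is a graph $G$ in which each node $i$ has a set $S_i\subseteq[n]$ and a list $\mathcal E_i$ of affine equations $L(\alpha)=0$. Each equation involves at most five coordinates, and all its coefficients lie in $\{0,\pm1\}$. Each coordinate occurs in $O(1)$ equations of $\mathcal E_i$.

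A *block* for $i$ is a vector $\alpha_i\in\mathbb R^n$ that is $\pm1$ on $S_i$ and zero elsewhere. Given one block per node, a *violation* is either of the following:

- an equation of $\mathcal E_i$ that $\alpha_i$ fails;
- an edge $ij$ together with a coordinate of $S_i\cap S_j$ on which $\alpha_i$ and $\alpha_j$ differ.

**Lemma 3.3 (Block system).** *In time $\mathrm{poly}(K)$ one can build a block system with the following properties.*

1. *$G$ arises from a simple graph $G_0$ of maximum degree $4$ by replacing each edge with a path of $\ell$ edges. It has at most $K$ nodes and edges in total.*
2. *If $\varphi$ is satisfiable, some choice of blocks has no violations.*
3. *Otherwise, every choice has at least $Kn/\lambda^3$ violations.*

*Proof.* Let $R$ be the power of two in $[K/\lambda^2,2K/\lambda^2)$. Apply Fact 3.1 and take disjoint copies of the result. For $C$ large enough, this gives a gap formula with between $Rn/20$ and $Rn/10$ clauses.

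Pack its variables greedily into $R$ groups, each with at most $n$ occurrences. Split its clauses into $R$ groups of size at most $n/5$. The occurrences form a bipartite multigraph between the groups, of maximum degree at most $n$. By König's edge-coloring theorem, it splits into matchings indexed by $a\in[n]$.

Let $G_0$ be the Beneš network with $R$ inputs and $R$ outputs. It has $O(R\log R)=O(K/\lambda)$ nodes and maximum degree $4$. Any matching of inputs to outputs can be routed efficiently along node-disjoint paths [Lei92, Section 3.2]. Put the variable groups at the inputs and the clause groups at the outputs, and route each matching. An occurrence in matching $a$ is carried by coordinate $a$ along its path.

Subdivide the edges, which gives $O(K/\sqrt\lambda)$ nodes and edges. Original nodes get $S_i=[n]$. The interior nodes on an edge $e$ get the set of those $a$ whose routing uses $e$.

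At an input, equate each occurrence of a variable with its first occurrence. At an output, impose for each clause the equation
$$l_1+l_2+l_3+s_1+s_2=1.$$
Here the $l_k$ are its literals, with $+1$ meaning true, and $s_1,s_2$ are otherwise unused coordinates. This equation has a solution $s_1,s_2\in\{\pm1\}$ exactly when some literal is true. This proves (2).

For (3), give each variable the value of its first occurrence. A falsified clause has a violation in its own equation, on one of its three paths, or in the input equation of one of its occurrences. Different clauses give different violations. So there are $\Omega(Rn)\ge Kn/\lambda^3$ violations. ∎

### 3.2 Placing the Blocks on a Polytope

For each node $i$ of $G_0$, draw an independent uniform unit vector $w_i\in\mathbb R^m$. For each edge $e$ of $G_0$, divide the shorter great-circle arc between its endpoints into $\ell$ parts of equal angle $\theta_e$. The division points define $w_i$ for the remaining nodes of $G$.

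A *site* $s$ is a node $\{i\}$ or an edge $\{i,j\}$ of $G$. Let $U_s=\mathrm{span}\{w_i:i\in s\}$, and let $c_s\in U_s$ satisfy $\langle w_i,c_s\rangle=t$ for $i\in s$. Define
$$B_s=\{u\in U_s^\perp:\|c_s+u\|\le1\},$$
$$\Omega_s=\{u\in B_s:\ \langle w_l,c_s\rangle+|\langle w_l,u\rangle|\le t-1/m\ \text{ for all nodes } l\notin s\}.$$
The set $\Omega_s$ is convex and symmetric. Put $p_s=\mathrm{vol}(\Omega_s)/\mathrm{vol}(B_s)$, and call $s$ *good* if $p_s\ge1/2$.

**Lemma 3.4 (Most sites are good).** *With probability $1-o(1)$, all but $K/\lambda^6$ sites are good.*

*Proof.* Fix a site $s$ and an edge $e$ of $G_0$ whose path contains it. Call a node $l\notin s$ *near* if it lies on the path of $e$, or on the path of an edge meeting $e$. Call it *far* otherwise.

*Far nodes.* If $l$ is far, then $w_l$ is uniform on the sphere and independent of $(c_s,U_s)$. For $u\in B_s$, both points $c_s\pm u$ lie in the unit ball. By Fact 3.2(1), the constraint of $l$ excludes $u$ with probability at most $2(1-(t-1/m)^2)^{m/2}=O(q)$. So far nodes exclude an $O(\lambda^{-7})$ fraction of $B_s$ in expectation. By two applications of Markov's inequality, with probability $1-O(1/\lambda)$ this fraction exceeds $1/4$ for at most $K/\lambda^6$ sites.

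*Near nodes.* By Fact 3.2(1) and a union bound, with probability $1-o(1)$ all inner products between distinct nodes of $G_0$ are at most $1/100$ in absolute value. Assume this, and put $\theta=\pi/(2\ell)$. Then every $\theta_e$ lies in $[0.99\theta,1.01\theta]$, and
$$t\le\|c_s\|\le t/\cos(\theta_e/2)\le t(1+0.14\theta^2).\tag{3.1}$$

Let $\hat c=c_s/\|c_s\|$ and $\delta_l=\|w_l-\hat c\|$. If $l$ is the $k$-th node beyond $s$ on the path of $e$, then $\delta_l\ge\sin(k\theta_e)$. Suppose instead that $l$ is the $k$-th node along an adjacent edge $e'$, counted from the common endpoint. Then $w_l$ is at distance at least $0.99\sin(k\theta_{e'})$ from the plane of $e$, which contains $\hat c$. In both cases
$$\delta_l\ge\max(0.8\theta,\ k\theta/2),$$
and each $k\ge1$ accounts for at most eight near nodes.

By (3.1),
$$\langle w_l,c_s\rangle=\|c_s\|(1-\delta_l^2/2)\le t-t\delta_l^2/4.$$
For small $c_0$ we have $t\delta_l^2/8\ge1/m$. Since $u\perp\hat c$, the node $l$ excludes only those $u$ with $|\langle w_l-\hat c,u\rangle|>t\delta_l^2/8$. These form a fraction of $B_s$ that is at most
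$$2\exp\big(-(m-2)t^2\delta_l^2/128\big)\le 2\exp\big(-\Omega(k^2/c_0^2)\big).$$
For small $c_0$, the sum over all near nodes is at most $1/4$. ∎

Fix vectors for which Lemma 3.4 and (3.1) hold. Define the *height* over facet $i$ and the *cell* of a site $s$ by
$$h_i(x)=\frac{\langle w_i,x\rangle-t}{\sigma},\qquad X_s=\{x:\ x_{U_s^\perp}\in\Omega_s,\ |h_i(x)|\le2\lambda\text{ for } i\in s\}.$$
We use $u=x_{U_s^\perp}$ and $(h_i)_{i\in s}$ as coordinates on $X_s$. Let $\mu_s$ be $p_s$ times the product of the uniform distribution on $\Omega_s$ and Lebesgue measure in the heights. Sites with $p_s=0$ receive no test below.

**Lemma 3.5 (Cells).** *On $X_s$ we have $\|x\|\le1+1/m$, and $h_l(x)<-2\lambda$ for all $l\notin s$. In particular, the cells are disjoint. The density of $\mu_s$ with respect to $\mathcal N(0,I_m/m)$ is at most $K\lambda^{14}$.*

*Proof.* On $X_s$ we have $\|x_{U_s}-c_s\|=O(\sigma\lambda/\theta)=o(1/m)$. This gives the norm bound. It also gives $h_l(x)\le-1/(2m\sigma)<-2\lambda$.

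Let $V_m$ be the volume of the unit ball of $\mathbb R^m$. By (3.1), $\|c_s\|^2=t^2+O(1/m)$, so $\mathrm{vol}(B_s)=\Omega(qV_m)$. The Lebesgue density of $\mu_s$ is at most $1/(\sigma^2\mathrm{vol}(B_s))$. By Stirling's formula, the Gaussian density on $\{\|x\|\le1+1/m\}$ is $\Omega(1/(\sqrt m\,V_m))$. The ratio is $O(\sqrt m/(\sigma^2q))\le K\lambda^{14}$. ∎

### 3.3 Testing Flatness

Fix a convex set $A\subseteq\mathbb R^m\times\mathbb R^n$ and a node $i$ with $p_i>0$. For $v=(u,z)\in w_i^\perp\times\mathbb R^n$, define the interval
$$A_v=\{h\in[-2\lambda,2\lambda]:\ (c_i+u+\sigma hw_i,\ z)\in A\}.$$
In the expectations below, $u$ is uniform on $\Omega_i$ and $z\sim\mathcal N(0,I_n)$ is independent of it. So $v$ is symmetric and log-concave. Define
$$\mathsf{Wall}=\mathbb E\big[\,|[-2\lambda,-\lambda]\setminus A_v|+|[\lambda,2\lambda]\cap A_v|\,\big],$$
$$\mathsf{Bend}=\tau^{-1}\,\mathbb E\big[\,|A_{(1-\tau)v}|-|A_v|\,\big],$$
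$$\mathsf{Def}=\mathsf{Bend}+20\tau^{-1}\mathsf{Wall}.$$
The first quantity keeps the boundary of $A$ inside the window of heights. The second detects curvature.

**Lemma 3.6 (Small defect implies flatness).** *Suppose $\mathsf{Def}\le1$. Then there is an affine function $F$ with $h_i(x)\le F(x_{w_i^\perp},z)$ for all $(x,z)\in A$. Moreover, writing $\bar F$ for $F$ clipped to $[-2\lambda,2\lambda]$,*
$$\mathbb E\,\big|[-2\lambda,\bar F(v)]\setminus A_v\big|\le\mathsf{Def},\qquad \lambda\Pr[|F(v)|>2\lambda]\le\mathsf{Def}.$$

*Proof.* Since $\mathsf{Bend}\ge-4\lambda/\tau$, we have $\mathsf{Wall}<\lambda/2$. Hence
$$\Pr[A_v=\emptyset]\le\mathsf{Wall}/\lambda<1/2.\tag{3.2}$$

*The interval at the center.* Let $\omega(v)=|[-2\lambda,-\lambda]\setminus A_v|$. By symmetry, some $v$ has $\omega(v)+\omega(-v)\le2\mathsf{Wall}<\lambda$. Then $A_{\pm v}$ contains a point that is at most $-2\lambda+\omega(\pm v)$. Averaging the two points shows that $A_0$ contains a point that is at most $-2\lambda+\mathsf{Wall}$. With $h_0=\max A_0$, we get $|A_0|\ge h_0+2\lambda-\mathsf{Wall}$.

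If $A_v\neq\emptyset$, convexity gives $A_{(1-\tau)v}\supseteq(1-\tau)A_v+\tau A_0$, and so
$$|A_{(1-\tau)v}|-|A_v|\ge\tau(|A_0|-|A_v|).$$
If $A_v=\emptyset$, this inequality fails by at most $4\lambda\tau$. Using (3.2),
$$\mathsf{Bend}\ge h_0+2\lambda-\mathbb E|A_v|-5\,\mathsf{Wall}.\tag{3.3}$$
Since $\mathbb E|A_v|\le3\lambda+\mathsf{Wall}$, it follows that $h_0\le\lambda+\mathsf{Def}<2\lambda$.

*The supporting halfspace.* In the coordinates $(h,v)$, the set $A$ therefore misses the ray $\{(h,0):h>h_0\}$. Separating the two gives $(\gamma_0,\gamma)\ne0$ with $\gamma_0\ge0$ and $\gamma_0h+\langle\gamma,v\rangle\le\gamma_0h_0$ on $A$. If $\gamma_0=0$, then $A_v$ is empty with probability at least $1/2$, contradicting (3.2). So on $A$ we have $h\le F(v):=h_0+F_1(v)$ for a linear function $F_1$.

*The missing volume.* We claim that $\mathbb E\bar F\le h_0+4\,\mathsf{Wall}$. The clipped function $\bar F_1$ has mean zero by symmetry.

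If $h_0\ge0$, then $\bar F-\bar F_1\le h_0$, which proves the claim. If $h_0<0$, then $\bar F-\bar F_1=h_0$ unless $F<-2\lambda$ or $F_1>2\lambda$. On those events, $\bar F-\bar F_1\le0\le h_0+2\lambda$. Their probabilities satisfy
$$\Pr[F_1>2\lambda]=\Pr[F_1<-2\lambda]\le\Pr[F<-2\lambda]\le\Pr[A_v=\emptyset],$$
so (3.2) proves the claim in this case too.

Since $A_v\subseteq[-2\lambda,\bar F(v)]$, the claim and (3.3) give
$$\mathsf{Miss}:=\mathbb E\big|[-2\lambda,\bar F]\setminus A_v\big|=\mathbb E\bar F+2\lambda-\mathbb E|A_v|\le\mathsf{Bend}+9\,\mathsf{Wall}.$$
If $F(v)<-2\lambda$, all of $[-2\lambda,-\lambda]$ counts toward $\mathsf{Wall}$. If $F(v)>2\lambda$, each point of $[\lambda,2\lambda]$ counts toward $\mathsf{Wall}$ or $\mathsf{Miss}$. Thus $\lambda\Pr[|F|>2\lambda]\le\mathsf{Wall}+\mathsf{Miss}\le\mathsf{Def}$. ∎

### 3.4 Reading a Block from a Convex Set

The following polynomial vanishes exactly on the blocks for $i$ that satisfy $\mathcal E_i$:
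$$Q_i(\alpha)=\frac1n\Big(\sum_{a\in S_i}(\alpha_a^2-1)^2+\sum_{a\notin S_i}\alpha_a^2+\sum_{L\in\mathcal E_i}L(\alpha)^2\Big).$$
Write $Q_i(\alpha)-\|\alpha\|^2/n=\sum_{|\nu|\le4}r_\nu\alpha^\nu$. With $\mathrm{He}_\nu$ the monic Hermite polynomials, set
$$\psi_k(z)=\frac{n^{k/2}}{k!}\sum_{|\nu|=k}r_\nu\mathrm{He}_\nu(z),\qquad \Psi(z,h)=h^2+\sum_{k=0}^4\psi_k(z)h^k .$$
Gaussian integration by parts gives $\mathbb E[\mathrm{He}_\nu\cdot P]=\mathbb E[\partial^\nu P]$ for every polynomial $P$. Hence, for all $b\in\mathbb R$ and $\alpha\in\mathbb R^n$,
$$\mathbb E_z\,\Psi\big(z,\ b+\langle\alpha,z\rangle/\sqrt n\big)=b^2+Q_i(\alpha).\tag{3.4}$$

We have $r_0=O(1)$. There are $O(n)$ other nonzero coefficients, each of size $O(1/n)$. So $\|\psi_k\|_2=O(n^{3/2})$.

Call $z$ *typical* if $\|z\|^2\ge n-\lambda\sqrt n$ and $|\psi_k(z)|\le n^{3/2}\lambda^5$ for all $k$ and all nodes. By Fact 3.2(2), $z$ is typical with probability $1-\mathrm{negl}$.

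Define the loss of node $i$ by
$$\mathcal L_i(A)=n^{3/2}\lambda^{19}\,\mathsf{Def}+\mathsf{Test},\qquad \mathsf{Test}=\mathbb E\Big[\Psi(z,-2\lambda)+\int_{A_v}\partial_h\Psi(z,h)\,dh\Big].$$

**Lemma 3.7 (Decoding).** *For every convex $A$ and every node $i$, there are a block $\hat\alpha_i$, a number $\eta_i\in[0,1]$ and a function $\xi_i(z)\ge0$ with the following properties.*

1. *If $p_i>0$, then $\mathcal L_i(A)\ge-\mathrm{negl}$. If $i$ is good, then $\mathcal L_i(A)\ge\eta_i^2-\mathrm{negl}$.*
2. *The block $\hat\alpha_i$ fails $O(n\eta_i^2)$ equations of $\mathcal E_i$.*
3. *We have $\mathbb E\,\xi_i=O(\lambda\eta_i)$. Every $(x,z)\in A$ with $\|x\|\le2$ and $h_i(x)\le\lambda$ satisfies*
$$h_i(x)\le\langle\hat\alpha_i,z\rangle/\sqrt n+\xi_i(z).$$

*Proof.* The *default choice* is an arbitrary block $\hat\alpha_i$, with $\eta_i=1$ and $\xi_i=\lambda+|\langle\hat\alpha_i,z\rangle|/\sqrt n$. It always satisfies (2) and (3). We use it when $p_i=0$.

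Now let $p_i>0$. Bounding $\Psi$ and $\partial_h\Psi$ on the window gives $|\mathsf{Test}|\le n^{3/2}\lambda^{11}$. So if $\mathsf{Def}>1$, then $\mathcal L_i(A)\ge1$, and the default choice works.

Suppose $\mathsf{Def}\le1$. Write the function from Lemma 3.6 as
$$F(u,z)=b_0+\langle b,u\rangle+\langle\alpha,z\rangle/\sqrt n.$$
The difference between $\Psi(z,F)$ and the integrand of $\mathsf{Test}$ is
$$\Psi(z,F)-\Psi(z,\bar F)+\int_{[-2\lambda,\bar F]\setminus A_v}\partial_h\Psi\,dh .\tag{3.5}$$

The variable $F(v)$ is log-concave, and $\Pr[|F|>2\lambda]\le1/\lambda$. By Fact 3.2(3), its moments of fixed order are $\lambda^{O(1)}$, and $\Pr[|F|>\lambda^3]=\mathrm{negl}$. So (3.5) has second moment $\mathrm{poly}(K)$. By Cauchy–Schwarz, the event that $|F|>\lambda^3$ or $z$ is atypical contributes negligibly to its mean.

Outside that event, (3.5) is at most
$$n^{3/2}\lambda^{18}\Big(\mathbb 1[|F|>2\lambda]+\big|[-2\lambda,\bar F]\setminus A_v\big|\Big).$$
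By Lemma 3.6, this has mean at most $n^{3/2}\lambda^{19}\mathsf{Def}$. Together with (3.4) and $\mathbb Eu=0$, we obtain
$$\mathcal L_i(A)\ge\eta^2-\mathrm{negl},\qquad\text{where}\quad \eta^2:=b_0^2+\mathbb E\langle b,u\rangle^2+Q_i(\alpha).$$
If $i$ is not good, or if $\eta>1$, the default choice now satisfies (1).

Otherwise, let $\eta_i=\eta$ and let $\hat\alpha_i$ be the block nearest to $\alpha$. Since $(\alpha_a^2-1)^2\ge(|\alpha_a|-1)^2$, we have $\|\alpha-\hat\alpha_i\|^2\le n\eta^2$. An equation $L$ that $\hat\alpha_i$ fails satisfies
$$1\le 2L(\alpha)^2+10\sum_{a\text{ in }L}(\alpha_a-\hat\alpha_{i,a})^2.$$
Summing over these equations proves (2).

Each one-dimensional marginal of the uniform distribution on $B_i$ has density $O(\sqrt m)$. Since $p_i\ge1/2$, the same is true for $\Omega_i$. Hence $\mathbb E\langle b,u\rangle^2=\Omega(\|b\|^2/m)$, and $\|b\|=O(\sqrt m\,\eta)$. So (3) holds with
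$$\xi_i(z)=|b_0|+2\|b\|+|\langle\alpha-\hat\alpha_i,z\rangle|/\sqrt n.\qquad∎$$

### 3.5 Comparing Adjacent Blocks

For an edge $ij$ of $G$, draw $u$ uniformly from $\Omega_{ij}$ and $z\sim\mathcal N(0,I_n)$. Let $x(u,h_i,h_j)$ be the point of $X_{ij}$ with these coordinates. Define
$$\mathcal L_{ij}(A)=\lambda^2+\frac{|S_i\cap S_j|}{n}-\mathbb E\ \mathrm{area}\big\{(h_i,h_j)\in[-\lambda,\lambda]^2:\ (x(u,h_i,h_j),z)\in A\big\}.$$
The total loss is
$$\mathcal L(A)=\sum_ip_i\mathcal L_i(A)+\lambda^{-8}\sum_{ij}p_{ij}\mathcal L_{ij}(A).$$

**Lemma 3.8 (Gap in the loss).** *If $\varphi$ is satisfiable, some intersection $A^*$ of at most $K$ halfspaces has $\mathcal L(A^*)\le\mathrm{negl}$. Otherwise, every convex $A$ has $\mathcal L(A)\ge K\lambda^{-12}$.*

*Proof.* Given blocks $\alpha_i$, put $Y_i=\langle\alpha_i,z\rangle/\sqrt n$. With probability $1-\mathrm{negl}$, we have $|Y_i|\le\lambda$ for all $i$.

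Let $\pi(y)=|[-\lambda,\lambda]\cap(-\infty,y]|$, and let $N_{ij}$ be the number of violations on the edge $ij$. Since $\mathbb E[Y_iY_j]=\langle\alpha_i,\alpha_j\rangle/n$,
$$\mathbb E[\pi(Y_i)\pi(Y_j)]=\lambda^2+\frac{|S_i\cap S_j|-2N_{ij}}{n}\pm\mathrm{negl}.\tag{3.6}$$

*Satisfiable case.* Take blocks with no violations, and let
$$A^*=\{(x,z):\ h_i(x)\le Y_i\text{ for all } i\}.$$
Suppose all $|Y_i|\le\lambda$. By Lemma 3.5, the constraints $l\notin s$ are slack on $X_s$. So at node $i$,
$$A^*_v=[-2\lambda,Y_i],\qquad A^*_{(1-\tau)v}=[-2\lambda,(1-\tau)Y_i].$$
Since $\mathbb EY_i=0$, both $\mathsf{Wall}$ and $\mathsf{Bend}$ are negligible. By (3.4), so is $\mathsf{Test}$. By (3.6), so is every $\mathcal L_{ij}(A^*)$.

*Unsatisfiable case.* Use the blocks $\hat\alpha_i$ of Lemma 3.7. By part (3), the area in $\mathcal L_{ij}$ is at most
$$\pi(Y_i+\xi_i)\,\pi(Y_j+\xi_j)\le\pi(Y_i)\pi(Y_j)+2\lambda(\xi_i+\xi_j).$$
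By (3.6),
$$\mathcal L_{ij}(A)\ge 2N_{ij}/n-O(\lambda^2)(\eta_i+\eta_j)-\mathrm{negl}.$$
Lemma 3.3 and Lemma 3.7(2) give $\sum_{ij}N_{ij}/n\ge K\lambda^{-3}-O(\sum_i\eta_i)$. At most $K\lambda^{-6}$ sites are not good, and $G$ has maximum degree $4$. Therefore
$$\sum_{ij}p_{ij}\mathcal L_{ij}(A)\ge K\lambda^{-3}-O(K\lambda^{-4})-O(\lambda^2)\sum_{i\text{ good}}\eta_i .$$
Adding the node losses,
$$\mathcal L(A)\ge K\lambda^{-11}-O(K\lambda^{-12})+\sum_{i\text{ good}}\Big(\tfrac12\eta_i^2-O(\lambda^{-6})\,\eta_i\Big).$$
Each summand is at least $-O(\lambda^{-12})$. So $\mathcal L(A)\ge K\lambda^{-11}-O(K\lambda^{-12})\ge K\lambda^{-12}$. ∎

### 3.6 From the Loss to Gaussian Examples

*Proof of Theorem 1.2.* Let $(x,z)\sim\mathcal N(0,I_m/m)\times\mathcal N(0,I_n)$. The learner will receive $(\sqrt m\,x,z)$, which is standard Gaussian. This rescaling preserves halfspaces and convexity.

*The loss as a correlation.* Every term of $\mathcal L$ is an affine function of $\mathbb 1_A$. Thus
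$$\mathcal L(A)=\mathcal L(\emptyset)+\mathbb E[f\,\mathbb 1_A]$$
for an explicit function $f$, which vanishes when $x$ lies outside the cells.

On an edge cell, $f$ is the density of $\mu_{ij}$ times $-\lambda^{-8}\mathbb 1[|h_i|,|h_j|\le\lambda]$. On a node cell, $f$ is the density of $\mu_i$ times
$$n^{3/2}\lambda^{19}\tau^{-1}\Big(\varrho(v)-1+20\,\mathrm{sign}(h_i)\,\mathbb 1[|h_i|\ge\lambda]\Big)+\partial_h\Psi(z,h_i).$$
Here $\varrho$ is the density of $(1-\tau)v$ with respect to the law of $v$. With $\kappa=1-\tau$,
$$\varrho(u,z)=\kappa^{-(m-1)}\mathbb 1[u\in\kappa\Omega_i]\cdot\kappa^{-n}\exp\big(-(\kappa^{-2}-1)\|z\|^2/2\big).$$

We have $\kappa^{-m}=O(1)$ and $\ln\kappa^{-2}\le\kappa^{-2}-1=O(\tau)$. So for typical $z$, we get $\varrho\le O(1)\,e^{O(\tau\lambda\sqrt n)}=O(1)$. By Lemma 3.5, for typical $z$,
$$|f|\le\Gamma:=Kn^2\lambda^{35}.$$
A Gaussian integral gives $\mathbb E\varrho^2\le O(1)\,(1-(1-\kappa^2)^2)^{-n/2}=O(1)$, so $\mathbb Ef^2\le\mathrm{poly}(K)$. Let $\bar f$ be $f$ clipped to $[-\Gamma,\Gamma]$. By Cauchy–Schwarz, $\mathbb E|f-\bar f|=\mathrm{negl}$.

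*The labels.* Define $D$ by $\mathbb E[y\mid x,z]=-\bar f(x,z)/\Gamma$. An example can be generated in time $\mathrm{poly}(K)$. This does not require knowing $p_s$, because $\mu_s$ has density $1/\mathrm{vol}(B_s)$ in the cell coordinates. For every convex $A$,
$$\mathrm{err}_D(A)=\Pr[y=1]+\frac{\mathcal L(A)-\mathcal L(\emptyset)\pm\mathrm{negl}}{\Gamma}.$$

*Deciding $\varphi$.* Run the learner on $D$, and let $A$ be its output. For $C\ge48$ we have $\Gamma\varepsilon\le K\lambda^{-13}$. If the learner succeeds, Lemma 3.8 gives
$$\mathcal L(A)\le2K\lambda^{-13}\ \text{ if $\varphi$ is satisfiable},\qquad \mathcal L(A)\ge K\lambda^{-12}\ \text{ otherwise}.$$
We can distinguish these cases with $\mathrm{poly}(K)$ evaluations of $A$. The term $\mathbb E[\bar f\,\mathbb 1_A]$ is estimated by sampling. The term $\mathcal L(\emptyset)$ is an explicit linear combination of the $p_s$, with coefficients of size $\mathrm{poly}(K)$, and each $p_s$ is estimated by sampling from $B_s$. The answer is correct with probability at least $2/3-o(1)$.

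Finally, given a formula with $M$ clauses, take the least $K$ above a fixed threshold with $Kd(K)/\log^CK\ge M$. Then $K\le\mathrm{poly}(M)$ and $Kd/\log^CK=O(M)$. A learner with run-time $2^{o(Kd/\log^CK)}$ would decide 3SAT in time $2^{o(M)}$. ∎

*Proof of Corollary 1.3.* For (1), take $d=\lceil K^\delta\rceil$ for a small constant $\delta>0$. Then $1/\varepsilon=K^{2\delta+o(1)}$. The proposed run-time has logarithm at most $K^{O(\delta)}+K^{a+2b\delta+o(1)}$. In both cases, this is polynomially smaller than $Kd\ge K^{1+\delta}$ once $\delta$ is small.

For (2), take $d=\lceil C\log K\rceil$. Then $\varepsilon\ge d^{-C-2}$ and $Kd/\log^CK=2^{\Omega(d)}$. A proper agnostic learner for convex sets is a convex learner for every $K$, so Theorem 1.2 applies. ∎

## 4 Proper Learning with an Exponent Nearly Linear in $K$

The notation of this section is independent of Section 3. We keep the first stage of [TV26] and replace the search.

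**Fact 4.1 (Dimension reduction [TV26, Proposition 4.1, Lemma 3.12, Theorem 5.3]).** *Let $k_0=O(\log K\log(1/\varepsilon)/\varepsilon^2)$. In time $(dk_0)^{O(k_0)}$, with probability $0.99$, one can find a subspace of dimension $O(K\sqrt{\log K}/\varepsilon^{2.5})$ that contains the normals of an intersection of $K$ halfspaces with error at most $\mathrm{OPT}^\cap_K+\varepsilon$.*

**Fact 4.2 (Nazarov's inequality [Naz03, CCK17]).** *Let $Z\in\mathbb R^K$ be a centered Gaussian vector with unit variances. For any $t\in\mathbb R^K$, the variable $\max_i(Z_i-t_i)$ lies in any given interval of length $a$ with probability $O(a\sqrt{\log K})$.*

After projecting the examples, we may assume that $1\le d\le\mathrm{poly}(K/\varepsilon)$. Set
$$\Lambda=\ln(K/\varepsilon),\qquad\beta=\Lambda^{3/2}/\varepsilon,\qquad\rho=\sqrt{1-\beta^{-2}}.$$
Let $\bar y(x)=\mathbb E[y\mid x]$, and define $g(x)=\mathbb E_{x'}\,\bar y(\rho x+x'/\beta)$ for standard Gaussian $x'$. The function $g$ is smooth, with $|g|\le1$ and $\|\nabla g\|\le\beta$.

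### 4.1 Reducing to Inner Products

Call $(W,\Sigma)\in\mathbb R^{K\times d}\times\mathbb R^{K\times K}$ *admissible* if $\Sigma$ has unit diagonal and
$$\begin{pmatrix}I&W^\top\\W&\Sigma\end{pmatrix}\succeq0.$$
The rows $w_i$ of $W$ then have norm at most one. Let $(x,Z)$ be centered Gaussian with this covariance. For $t\in\mathbb R^K$, define
$$S(Z)=\sum_ie^{\beta(Z_i-t_i)},\qquad\phi=e^{-S},\qquad\Phi_t(W,\Sigma)=\mathbb E[g(x)\phi(Z)].$$

**Lemma 4.3 (Rounding).** *Given an admissible pair and $t$, one can efficiently sample an intersection $A$ of $K$ halfspaces with $\mathbb E\,\mathrm{corr}(A)=\Phi_t(W,\Sigma)$. If $W$ has unit rows, then*
$$|\Phi_t(W,WW^\top)-\mathrm{corr}(\{x:Wx\le t\})|=O(\varepsilon).$$

*Proof.* Gaussian smoothing is self-adjoint. Hence $\Phi_t(W,\Sigma)=\mathbb E[y\,\phi(\rho Wx+\zeta)]$, where $\zeta\sim\mathcal N(0,\Sigma-\rho^2WW^\top)$ is independent of $(x,y)$. Draw $\zeta$ and independent standard exponential variables $E_i$, and let
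$$A=\{x:\ \rho\langle w_i,x\rangle+\zeta_i\le t_i+\beta^{-1}\ln E_i\ \text{ for all } i\}.$$
Given $x$ and $\zeta$, the probability that $x\in A$ is $\phi(\rho Wx+\zeta)$. This proves the first claim.

Now let $\Sigma=WW^\top$. Each coordinate of $\rho Wx+\zeta-Wx$ has variance at most $2\beta^{-2}$. With probability $1-O(\varepsilon)$, all these coordinates and all the terms $\beta^{-1}\ln E_i$ are $O(\Lambda/\beta)$ in absolute value. On that event, $A$ and $\{Wx\le t\}$ agree at $x$ unless $|\max_i(\langle w_i,x\rangle-t_i)|=O(\Lambda/\beta)$. By Fact 4.2, this has probability $O(\varepsilon)$. ∎

**Lemma 4.4 (Comparison).** *Suppose two admissible pairs satisfy*
$$\max_{i,l}|\Sigma_{il}-\Sigma'_{il}|\le15/\beta^2,\qquad\Pr_x\big[\|(W-W')\nabla g(x)\|_\infty>18/\beta\big]\le\varepsilon/\beta^2.$$
*Then $|\Phi_t(W,\Sigma)-\Phi_t(W',\Sigma')|=O(\varepsilon)$.*

*Proof.* Every pair on the segment between the two is admissible. By Gaussian interpolation [Ver18, Section 7.2], the derivative of $\Phi_t$ along the segment is
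$$\sum_i\mathbb E\big[\langle w_i'-w_i,\nabla g(x)\rangle\,\partial_i\phi(Z)\big]+\frac12\sum_{i,l}(\Sigma'-\Sigma)_{il}\,\mathbb E\big[g(x)\,\partial_{il}\phi(Z)\big].$$
Put $\chi=(S+S^2)e^{-S}\le1$. Direct differentiation gives
$$\sum_i|\partial_i\phi|\le\beta\chi,\qquad \sum_{i,l}|\partial_{il}\phi|\le\beta^2\chi.$$
We have $\chi=O(\varepsilon)$ unless $\varepsilon\le S\le1/\varepsilon$, and in that case $|\max_i(Z_i-t_i)|\le\Lambda/\beta$. So Fact 4.2 gives $\mathbb E\chi=O(\varepsilon)$ along the whole segment.

The second sum is therefore $O(\varepsilon)$. Since $\|(W-W')\nabla g\|_\infty\le2\beta$ everywhere, the first sum is at most $18\,\mathbb E\chi+2\beta^2\cdot\varepsilon/\beta^2=O(\varepsilon)$ in absolute value. ∎

### 4.2 Finite Search over Random Projections

Take $N=\mathrm{poly}(K/\varepsilon)$ and $p=O(\beta^4\Lambda)$, both sufficiently large.

> **Algorithm 1: Proper Agnostic Learner for Intersections of Halfspaces**
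>
> 1. Project the examples onto the subspace of Fact 4.1.
> 2. Draw Gaussian points $x_1,\dots,x_N$. Compute vectors $a_j$ with $\|a_j-\nabla g(x_j)\|\le1/\beta$.
> 3. Draw $\Pi\in\mathbb R^{p\times d}$ with independent $\mathcal N(0,1/p)$ entries.
> 4. For every $b_1,\dots,b_K$ in a $\beta^{-2}$-net of the ball of radius $2$ in $\mathbb R^p$, and every $t_1,\dots,t_K$ in a $\beta^{-1}$-net of $[-\Lambda,\Lambda]$:
>    - Search for an admissible $(W',\Sigma')$ such that, for all $i,l,j$,
>    $$|\Sigma'_{il}-\langle b_i,b_l\rangle|\le10/\beta^2,\qquad|\langle w_i',a_j\rangle-\langle b_i,\Pi a_j\rangle|\le10/\beta .$$
>    - If one is found, sample $O(1/\varepsilon)$ candidates using Lemma 4.3.
> 5. Return the candidate with the least error on a fresh sample.

*Proof of Theorem 1.4.* Fix a polytope $\{Wx\le t\}$ with unit normals and error at most $\mathrm{OPT}^\cap_K+O(\varepsilon)$. Clipping its thresholds to $[-\Lambda,\Lambda]$ costs $O(\varepsilon)$ by a union bound. Rounding them to the net costs $O(\varepsilon)$ by Fact 4.2. So we may assume that $t$ is one of the tuples in Step 4. Each of the random events below can be arranged to have probability at least $0.99$.

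*Estimating gradients.* In the orthonormal Hermite basis, $g=\sum_\nu\rho^{|\nu|}\,\mathbb E[yH_\nu]\,H_\nu$. Truncate this series at degree $k$, and replace each expectation by a mean over $N_1$ examples. The resulting polynomial $P$ satisfies
$$\mathbb E\|\nabla P-\nabla g\|^2\le \frac{k(d+1)^k}{N_1}+\max_{j>k}j\rho^{2j}.$$
This is at most $1/(100N\beta^2)$ for suitable $k=O(\beta^2\Lambda)$ and $N_1=2^{O(\beta^2\Lambda^2)}$. By Markov's inequality, $a_j=\nabla P(x_j)$ implements Step 2. In particular, $\|a_j\|\le2\beta$.

*One program is feasible.* By the Johnson–Lindenstrauss lemma, $\Pi$ preserves all inner products among the vectors $w_i$ and $a_j/(2\beta)$ to within $\beta^{-2}$. Let $b_i$ be the net point nearest to $\Pi w_i$. Then $(W,WW^\top)$ satisfies the constraints of Step 4 with the smaller bounds $5/\beta^2$ and $6/\beta$.

Within the space of pairs with unit diagonal, the feasible set therefore contains a ball of radius $1/\mathrm{poly}(K/\varepsilon)$ around $(1-\beta^{-2})(W,WW^\top)+\beta^{-2}(0,I)$. So the ellipsoid method finds a feasible pair $(W',\Sigma')$ in polynomial time.

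*Its solution is accurate.* The entries of $\Sigma'-WW^\top$ are at most $15/\beta^2$ in absolute value. Also, for all $i,j$,
$$|\langle w_i-w_i',\nabla g(x_j)\rangle|\le 6/\beta+10/\beta+2/\beta=18/\beta.$$
The sets $\{a:|\langle u,a\rangle|>18/\beta\}$, for $u\in\mathbb R^d$, have VC dimension $O(d)$. By the $\varepsilon$-net theorem [BEHW89], any such set that misses all the $\nabla g(x_j)$ has probability at most $\varepsilon/(K\beta^2)$ under the law of $\nabla g(x)$.

A union bound over $i$ verifies the hypotheses of Lemma 4.4. With Lemma 4.3,
$$\Phi_t(W',\Sigma')\ge\mathrm{corr}(\{Wx\le t\})-O(\varepsilon).$$
Correlations lie in $[-1,1]$. So each sampled candidate has correlation at least $\Phi_t(W',\Sigma')-\varepsilon$ with probability at least $\varepsilon/3$. Hence some candidate has error $\mathrm{OPT}_K^\cap+O(\varepsilon)$. By Hoeffding's inequality and a union bound, so does the output of Step 5. Rescaling $\varepsilon$ gives the guarantee.

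*Run-time.* Step 4 has
$$\beta^{O(Kp)}=2^{O(K\Lambda^8/\varepsilon^4)}$$
iterations, and Steps 2 to 5 take time polynomial in this number. The inequality $ab\le a^2+b^2$ absorbs the factor $k_0^{O(k_0)}$ of Fact 4.1 and the cost of projecting examples. This gives the stated bound. ∎
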